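# A Leave-One-Out Look at the Risk Bound for Prototype Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A prototype classifier assigns a query to the class whose support mean is nearest. Hou and Sato stated a distribution-free bound on its few-shot risk in terms of the variance of the squared feature norm and the within-class and between-class variances. Their derivation is a long term-by-term estimate of the second moment of the classification margin. However, one term is lost along the way, and even the exact second moment does not give the stated bound. In this paper, we give a short, elementary proof of the bound as stated. We count the correct leave-one-out decisions in a finite sample and then compute one covariance. The proof also yields a smaller denominator, which no longer contains the variance of the covariance traces across classes.

## 1 Introduction

In few-shot learning, a new class must be recognized from $K$ labeled examples. The prototype classifier [1] averages the feature vectors of these examples and predicts the class with the nearest average.

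Cao et al. [2] bounded the risk of this classifier for Gaussian features with a common covariance matrix. The bound of Hou and Sato [3, Theorem 1] has two attractions. (1) It needs neither assumption. (2) It involves the variance of the squared feature norm, which $L_2$-normalization removes.

Both studies apply Cantelli's inequality to the margin, the difference between the squared distances from the query to the two prototypes. Without Gaussianity, this route has two drawbacks. The variance of the margin must be split into many terms that are estimated separately. Moreover, it contains a term quadratic in the within-class covariances that the stated bound cannot absorb (Section 3.2). We therefore work with the number of correct decisions instead.

We make three contributions.

1. We prove a deterministic lower bound on the leave-one-out accuracy of a prototype classifier.
2. We deduce the theorem of [3], with its stated constants and for every $K\ge1$, from one covariance computation. We know of no earlier complete proof of that statement.
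3. We remove one term of its denominator and reduce another.

## 2 Related Work

We group the earlier studies into analyses of prototype classifiers and sources of our tools.

**Risk bounds for prototype classifiers.** The second-moment argument of Cao et al. [2] is also used by Mukaiyama et al. [4] and by Hou and Sato [3], whose work is closest to ours. Galanti et al. [5] and Luthra et al. [6] bound the risk by variances normalized by the distance between class means. The bound in [6] has a finite-shot term quadratic in these variances. In contrast, we need a bound that stays nontrivial however small the between-class variance is. Comparison with random guessing does not supply one, because natural classifiers can perform worse than chance [7].

**Leave-one-out and counting arguments.** The unbiasedness of the leave-one-out error is classical [8]. Saw et al. [9] proved a Chebyshev inequality with estimated moments by counting within an exchangeable sample, and multivariate and one-sided versions followed [10, 11]. We apply this idea to a two-class decision. We also borrow the textbook proof of Cantelli's inequality, Samuelson's inequality [12], and Hoeffding's orthogonal decomposition [13]. Our statistic $G$ is the two-sample statistic of Chen and Qin [14]. Everything we need from these sources is proved below.

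## 3 Theoretical Analysis of Prototype Classifier in Terms of Leave-One-Out Accuracy

We begin with the setting and the obstacle to the existing argument. We then state the bound and outline its proof.

### 3.1 Problem Setting

Two classes $c_1,c_2$ are drawn independently from a distribution $\tau$. Given them, we independently draw $K$ support points from each of $\mathcal D_{c_1},\mathcal D_{c_2}$ and a query $\boldsymbol x$ from $\mathcal D_{c_1}$. A feature extractor $\phi$ with values in $\mathbb R^D$ and $\mathbb E\|\phi(\boldsymbol x)\|^2<\infty$ is fixed. The prototype $\overline{\phi(S_c)}$ is the mean feature of the support set $S_c$, and the margin is

$$\alpha=\|\phi(\boldsymbol x)-\overline{\phi(S_{c_2})}\|^2-\|\phi(\boldsymbol x)-\overline{\phi(S_{c_1})}\|^2 .$$

We define the risk by $\mathrm R(\phi)=\Pr(\alpha\le0)$. Ties count as errors, so our bound holds under every tie-breaking rule.

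Let $\mu_c$ and $\Sigma_c$ be the mean and covariance of the features of class $c$. Let $\mu$ and $\Sigma$ be the mean and covariance of $\mu_c$ for $c\sim\tau$. We abbreviate

$$T=\mathrm{Tr}\,\Sigma,\qquad t_c=\mathrm{Tr}\,\Sigma_c,\qquad \bar t=\mathbb E_c[t_c],\qquad \nu=\mathbb E_c\mathrm{Var}_{\boldsymbol x\sim\mathcal D_c}\big[\|\phi(\boldsymbol x)\|^2\big].$$

Finally, let $\delta=\mu_{c_1}-\mu_{c_2}$ and $d=\|\delta\|^2$, so that $\mathbb E[d]=2T$. In this notation, the denominator in [3, Theorem 1] is

$$B=\frac{4\nu}{K}+\Big(\frac4K+\frac2{K^2}\Big)\mathrm{Var}_c[t_c]+\frac{8\bar t}{K}\big(T+\|\mu\|^2\big)+4\big(T+\|\mu\|^2\big)^2+4\,\mathbb E[t_{c_1}d]+\mathbb E[d^2].$$

### 3.2 Why Is the Second Moment of the Margin Not Enough?

Cantelli's inequality gives $\mathrm R(\phi)\le1-4T^2/\mathbb E[\alpha^2]$, and the derivation in [3] aims to show $\mathbb E[\alpha^2]\le B$. This last inequality can fail.

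Take $K=1$ and two equally likely classes with features in $\{-1,1\}$ and means $\pm\theta$. The two support points are independent uniform signs, and $\alpha^2$ is four times their squared difference. Thus

$$\mathbb E[\alpha^2]=8,\qquad\text{whereas}\qquad B=16\theta^2-4\theta^4\to0\quad(\theta\to0).$$

The discrepancy can be traced to the variance lemma in [3, Appendix A.4]. The last display of its proof contains a term $8\bar t^{\,2}/K$ that is absent from both the lemma and the theorem. We show that the theorem nevertheless holds without this term.

### 3.3 Relating Leave-One-Out Accuracy to Upper Bound of Expected Risk

**Theorem 1.** *For every $K\ge1$,*

$$\mathrm R(\phi)\le1-\frac{4T^2}{B_*}\le1-\frac{4T^2}{B},$$

*where*

$$B_*=\frac{4\nu}{K}+\frac{8\bar t}{K}\big(T+\|\mu\|^2\big)+4T\|\mu\|^2+4\,\mathbb E[t_{c_1}d]+\mathbb E[d^2].$$

*A fraction is read as $0$ if $T=0$ or its denominator is infinite.*

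**Remark.** The bound with $B$ is the theorem of Hou and Sato. It follows from the bound with $B_*$ because $4T\|\mu\|^2\le(T+\|\mu\|^2)^2$.

The smaller denominator has two consequences.

1. The term $\mathrm{Var}_c[t_c]$, interpreted in [3] as a difference in shape between classes, is unnecessary.
2. Since $B\ge8T^2$, the bound with $B$ is never below $1/2$. The bound with $B_*$ can be arbitrarily small. For $m$ equally likely noiseless classes at the vertices of a centered regular simplex, it equals the risk $1/m$.

To prove the theorem, we draw $K+1$ points from each class and let every point take a turn as the query. The fraction $f$ of correct decisions always satisfies $G\le fH$, where $G$ and $H$ are unbiased estimators of $d$ and $d+2t_{c_1}+2t_{c_2}$. When we average this inequality, the terms quadratic in the class covariances combine into a negative multiple of $\|\Sigma_{c_1}-\Sigma_{c_2}\|_F^2$. This is why $\bar t^{\,2}$ does not appear. Appendix A.1 contains the full proof, and Appendix A.2 treats $N$ classes.

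## 4 Conclusion

We proved and sharpened the risk bound of Hou and Sato using one counting lemma and one covariance computation. No estimate of the variance of the margin is needed.

One limitation is that the bound, like the original, measures within-class variance by traces. It does not benefit when the noise is orthogonal to the directions that separate the classes, as the directional bounds of [6] do.

## A Appendix

### A.1 Derivation Details of Theorem 1

The argument departs from [3] in two ways.

1. Cantelli's argument is applied inside a finite sample, where the number of errors is an integer (Lemma 2).
2. All moments are handled by a single orthogonal decomposition (Lemma 3).

Put $n=K+1$, $\varepsilon=1/K$ and $\kappa=1/(2K+1)$. For points $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in $\mathbb R^D$ with means $\bar x$ and $\bar y$, write

$$u_i=x_i-\bar x,\qquad v_j=y_j-\bar y,\qquad s_x=\operatorname{avg}_i\|u_i\|^2,\qquad s_y=\operatorname{avg}_j\|v_j\|^2.$$

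With $\Delta=\bar x-\bar y$ and $s=s_x+s_y$, define

$$G=\|\Delta\|^2-\varepsilon s,\qquad H=\|\Delta\|^2+(2+\varepsilon)s .$$

For each pair $(i,j)$, classify both $x_i$ and $y_j$ using the prototypes of the remaining points, which are $\bar x-\varepsilon u_i$ and $\bar y-\varepsilon v_j$. Let $f$ be the fraction of these $2n^2$ decisions that are correct, with ties counted as errors.

**Lemma 2.** *For any such points, $G\le fH$.*

*Proof.* Fix $j$, put $\Delta_j=\Delta+\varepsilon v_j$, and let $g_j$ be the fraction of the $x_i$ that are misclassified when $y_j$ is left out. The point $x_i$ is misclassified exactly when $\|\Delta_j+u_i\|\le(1+\varepsilon)\|u_i\|$. Expanding the squares shows that this is equivalent to

$$\|(2+\varepsilon)u_i-K\Delta_j\|\ge n\|\Delta_j\|.$$

For $0\le\lambda\le K$, the triangle inequality then gives $\|(2+\varepsilon)u_i-\lambda\Delta_j\|\ge(1+\lambda)\|\Delta_j\|$. Squaring and averaging over $i$, with $\sum_iu_i=0$, we obtain

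$$g_j(1+\lambda)^2\|\Delta_j\|^2\le(2+\varepsilon)^2s_x+\lambda^2\|\Delta_j\|^2. \tag{1}$$

The same holds with the classes exchanged.

*Case 1: every $g_j$ is less than $1$, for both classes.* Then $g_j\le K/n$, so we may take $\lambda=g_j/(1-g_j)$ in (1). This yields

$$g_j\|\Delta_j\|\le(2+\varepsilon)\sqrt{g_j(1-g_j)s_x}.$$

Let $g_x$ and $V$ be the mean and variance of $g_j$ over $j$, and let $\beta=\operatorname{avg}_j\sqrt{g_j(1-g_j)}$. Since $g_x\Delta=\operatorname{avg}_j[g_j\Delta_j-\varepsilon(g_j-g_x)v_j]$, the Cauchy–Schwarz inequality gives

$$g_x\|\Delta\|\le(2+\varepsilon)\beta\sqrt{s_x}+\varepsilon\sqrt{Vs_y}\le\sqrt{(2+\varepsilon)^2s_x+\varepsilon^2s_y}\,\sqrt{\beta^2+V}. \tag{2}$$

We claim that $\beta^2+V\le g_x\min(1-g_x,K/n)$. Let $\rho$ be the fraction of indices $j$ with $g_j>0$. By Cauchy–Schwarz,

$$\beta^2\le\rho\,\big(g_x(1-g_x)-V\big),$$

so $\beta^2+V\le g_x(1-g_x)$. If $\rho=1$, then $g_x\ge1/n$ and the claim follows. Otherwise $\rho\le K/n$. Since $g_j\le ng_x$ implies $V\le Kg_x^2$, we then have

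$$\beta^2+V\le\frac Kn\,g_x(1-g_x)+\frac Vn\le\frac Kn\,g_x,$$

which proves the claim.

Now average (2) over the two classes, whose mean error rate is $1-f$. Cauchy–Schwarz and the concavity of $g\mapsto g\min(1-g,K/n)$ give

$$(1-f)\|\Delta\|^2\le(2+2\varepsilon+\varepsilon^2)\min(f,K/n)\,s\le\big((2+\varepsilon)f+\varepsilon\big)s,$$

where the last step uses $(\varepsilon+\varepsilon^2)K/n=\varepsilon$. This is $G\le fH$.

*Case 2: some $g_j$ equals $1$, after exchanging the classes if necessary.* Taking $\lambda=K$ in (1) gives $\|\Delta_j\|^2\le\varepsilon(2+\varepsilon)s_x\le3\varepsilon s_x$. Also, $v_j=-\sum_{l\ne j}v_l$ gives $\|v_j\|^2\le K(ns_y-\|v_j\|^2)$, which is Samuelson's inequality $\|v_j\|^2\le Ks_y$. Hence

$$\|\Delta\|^2\le\big(\sqrt{3\varepsilon s_x}+\sqrt{\varepsilon s_y}\big)^2\le4\varepsilon s. \tag{3}$$

For any pair $(i,l)$, put $w=x_i-y_l$. The mean of the margins of $x_i$ and $y_l$ is

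$$W_{il}=w^\top\big((1+\varepsilon)\Delta-\varepsilon w\big)\le\frac{n^2}{4K}\|\Delta\|^2 .$$

The average of $W_{il}$ over all pairs is $G$. A pair with $W_{il}>0$ contains a correct decision, so at most a fraction $2f$ of the pairs have $W_{il}>0$. Therefore $G\le f\,n^2\|\Delta\|^2/(2K)$, and we are done if $H\ge n^2\|\Delta\|^2/(2K)$.

By (3), $H\ge(2K+5)\|\Delta\|^2/4$, which suffices for $K\ge2$. There remains $K=1$ with $H<2\|\Delta\|^2$, that is, $3s<\|\Delta\|^2$. In that case

$$W_{il}=\|\Delta\|^2-\|u_i-v_l\|^2\ge\|\Delta\|^2-2s>0$$

for every pair, so $f\ge1/2$, while (3) gives $G\le H/2$. ∎

From now on, the $x_i$ and $y_j$ are independent feature vectors from classes $c_1$ and $c_2$. We may assume $B_*<\infty$, so almost every class has a finite fourth moment. Variances and covariances below are conditional on $(c_1,c_2)$, and we write $\Sigma_1,t_1$ for $\Sigma_{c_1},t_{c_1}$, and so on.

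**Lemma 3.** *Given the classes, $G$ has mean $d$ and $H$ has mean $M=d+2t_1+2t_2$. Moreover, $\mathrm{Cov}(G+\kappa H,H)\le Q$ for some $Q=Q(c_1,c_2)\ge0$ with*

$$\mathbb E[Q]\le4\varepsilon\nu+8\varepsilon\bar t\,\big(T+\|\mu\|^2\big)+4T\|\mu\|^2 .$$

*Proof.* Let $\xi_i=x_i-\mu_1$ and $\eta_i=y_i-\mu_2$, and set

$$L=2\delta^\top(\bar\xi-\bar\eta),\qquad P=\operatorname{avg}_i\big(\|\xi_i\|^2+\|\eta_i\|^2\big),$$

$$C=-2\bar\xi^\top\bar\eta,\qquad U=\frac1{nK}\sum_{i\ne l}\big(\xi_i^\top\xi_l+\eta_i^\top\eta_l\big).$$

Then $\|\Delta\|^2=d+L+C+(P+KU)/n$ and $s=K(P-U)/n$, so

$$G=d+L+C+U,\qquad H=d+L+2P+C-U .$$

This gives the two means.

The variables $C$ and $U$ are uncorrelated with each other and with $L$ and $P$, since every term of the relevant products contains an independent centered vector exactly once. Their variances are

$$\mathrm{Var}[C]=\frac{4}{n^2}\mathrm{Tr}(\Sigma_1\Sigma_2),\qquad \mathrm{Var}[U]=\frac{2}{nK}\mathrm{Tr}(\Sigma_1^2+\Sigma_2^2).$$

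As $1+\kappa=2n\kappa$ and $1-\kappa=2K\kappa$, their contribution to $\mathrm{Cov}(G+\kappa H,H)$ is

$$(1+\kappa)\mathrm{Var}[C]-(1-\kappa)\mathrm{Var}[U]=-\frac{4\kappa}{n}\|\Sigma_1-\Sigma_2\|_F^2. \tag{4}$$

The terms $L$ and $P$ are sums over single points. For one point $x=\mu_1+\xi$ of class $c_1$, put

$$a=\delta^\top\xi,\qquad b=a+\|\xi\|^2,\qquad z=\mu^\top x,\qquad r=a+b,\qquad q=a-b-z .$$

The contribution of this class is $\frac4n\big(\mathrm{Cov}(a,b)+\kappa\mathrm{Var}[b]\big)$. Polarization, and Cauchy–Schwarz applied to $2b=(r-z)-q$, give

$$4\,\mathrm{Cov}(a,b+z)=\mathrm{Var}[r+z]-\mathrm{Var}[q],\qquad 4\kappa\mathrm{Var}[b]\le\frac\varepsilon2\mathrm{Var}[r-z]+\mathrm{Var}[q].$$

Thus the contribution is at most $Q_1-\frac4n\delta^\top\Sigma_1\mu$, where

$$Q_1=\frac1n\Big(\mathrm{Var}[r+z]+\frac\varepsilon2\mathrm{Var}[r-z]\Big).$$

Exchanging the classes defines $Q_2$ and changes the sign of $\delta$. Adding both contributions to (4), we get

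$$\mathrm{Cov}(G+\kappa H,H)\le Q_1+Q_2-\frac4n\Big(\delta^\top(\Sigma_1-\Sigma_2)\mu+\kappa\|\Sigma_1-\Sigma_2\|_F^2\Big).$$

Completing the square bounds the last term, including its sign, by $d\|\mu\|^2/(n\kappa)\le2d\|\mu\|^2$. We therefore take $Q=Q_1+Q_2+2d\|\mu\|^2$.

It remains to average over the classes. Up to a term constant in $x$, we have $r=\zeta-2z-2(\mu_2-\mu)^\top x$ with $\zeta=\|x\|^2$. The vector $\mu_2-\mu$ is centered and independent of $c_1$, so

$$\begin{aligned}
n\,\mathbb E_{c_2}[Q_1]&=\mathrm{Var}[\zeta-z]+\frac\varepsilon2\mathrm{Var}[\zeta-3z]+(4+2\varepsilon)\mathrm{Tr}(\Sigma_1\Sigma)\\
&\le(2+2\varepsilon)\mathrm{Var}[\zeta]+(2+6\varepsilon)\mathrm{Var}[z]+(4+2\varepsilon)t_1T\\
&\le(1+\varepsilon)\Big(2\mathrm{Var}[\zeta]+4t_1\big(T+\|\mu\|^2\big)\Big).
\end{aligned}$$

The second line uses $-2\,\mathrm{Cov}(\zeta,z)\le\mathrm{Var}[\zeta]+\mathrm{Var}[z]$, and the third uses $\mathrm{Var}[z]\le t_1\|\mu\|^2$ and $\varepsilon\le1$. The lemma follows because $(1+\varepsilon)/n=\varepsilon$, $\mathbb E[Q_2]=\mathbb E[Q_1]$ and $\mathbb E[d]=2T$. ∎

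*Proof of Theorem 1.* For every $h\ge M$,

$$h^2f\ge G(2h-H)-\kappa(H-M)^2. \tag{5}$$

If $H\le2h$, this follows from $h^2\ge H(2h-H)$ and Lemma 2. If $H>2h$, we use $G+\kappa H=(1+\kappa)\|\Delta\|^2\ge0$ to get

$$G(2h-H)\le\kappa H(H-2h)\le\kappa(H-h)^2\le\kappa(H-M)^2,$$

so the right-hand side of (5) is nonpositive.

Let $p=\mathbb E[f\mid c_1,c_2]$. By (5) and Lemma 3,

$$h^2p\ge2hd-(dM+Q).$$

For $d>0$, the choice $h=M+Q/d$ gives $d^2\le p\,(dM+Q)$, which also holds when $d=0$.

Each of the $2n^2$ decisions has the distribution of the episode in Section 3.1, because $c_1$ and $c_2$ are exchangeable. Hence $\mathbb E[p]=1-\mathrm R(\phi)$. By Cauchy–Schwarz and Lemma 3,

$$4T^2=\mathbb E[d]^2\le\mathbb E[p]\;\mathbb E[dM+Q]\le\big(1-\mathrm R(\phi)\big)B_* .$$

Since $B_*\le B$, both inequalities of the theorem follow. ∎

### A.2 Theorem 1 with $N$-way Classification

Suppose that $N$ classes are drawn independently from $\tau$. An error requires a nonpositive margin against at least one of the $N-1$ competing classes. By the union bound and Theorem 1, the risk is at most

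$$(N-1)\Big(1-\frac{4T^2}{B_*}\Big),$$

which implies the $N$-way bound of [3, Appendix A.5].
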